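\documentclass[a4paper]{amsart}
\usepackage{amsmath, amsthm, amssymb, enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newcommand\RE{\mathbb{R}}
\newcommand\Fi{\mathcal{F}}
\newcommand\Ka{\mathcal{K}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\lcp}{LCP}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\pos}{pos}
\numberwithin{equation}{section}

\begin{document}
\title[Stability of LCPs]{Stability of Linear Complementarity Problems: \\ A Counterexample and a Corrected Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Complementary cones, linear complementarity problems, structural stability, transversality.}

\begin{abstract}
The bifurcations of a linear complementarity problem are governed by the complementary cones of its matrix. Miranda-Villatoro, Casta\~nos and Franci call a matrix LCP-stable when the arrangement of these cones keeps its topological type under small perturbations. Their main theorem states that the stable matrices are exactly those that are not weakly degenerate. We show that this is true in dimensions one and two and false in every higher dimension, where there are unstable matrices with no vanishing minor. We then prove a characterization valid in all dimensions: a matrix is LCP-stable if, and only if, it is non-degenerate and the faces of its complementary cones are transversal wherever their relative interiors meet. Sufficiency follows from a short convexity argument, and necessity from counting.
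\end{abstract}
\maketitle

\section{Introduction}

Complementarity conditions describe an alternative between two constraints, such as a diode that either blocks or conducts. Joined to linear equations they give linear complementarity problems (LCPs)~\cite{cottle}, and joined to linear dynamics they give linear complementarity systems~\cite{heemels}. The solutions of an LCP appear and disappear as its data vector crosses the faces of the complementary cones. It is therefore natural to ask when the arrangement of these cones survives small errors in the matrix.

Building on~\cite{conf}, Miranda-Villatoro, Casta\~nos and Franci~\cite{source} formalized this question through the notions of LCP-equivalence and LCP-stability. Their main result~\cite[Theorem~6.7]{source}\footnote{All references to~\cite{source} are to the arXiv version dated March 23, 2023.} asserts that, for $M\in\RE^{n\times n}$,
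\begin{equation}\label{eq:claim}
 M \text{ is LCP-stable} \iff M \text{ is not weakly degenerate}\;.
\end{equation}
Our initial aim was a simpler proof of~\eqref{eq:claim}. That aim cannot be met, because \emph{the implication from right to left is false for every $n\ge3$}. Its proof in~\cite{source} asserts that a small perturbation creates no new region between the facets. However, several facets can share a ray away from all the generators, and a perturbation can open that ray into a new region.

Our first contribution is an explicit family of counterexamples. It also refutes~\cite[Corollary~6.8]{source}, according to which a matrix with no vanishing minor is stable. Our second contribution is a necessary and sufficient condition for stability, in every dimension and with the definitions of~\cite{source} unchanged. From it we recover: {\it i)} the implication from left to right in~\eqref{eq:claim} for all $n$, {\it ii)} the full statement~\eqref{eq:claim} for $n\le2$, and {\it iii)} the density of the stable matrices. Our sufficiency proof triangulates a single arrangement and never has to match the cells of two. Our necessity proof is longer than that of~\cite{source}: it establishes a stronger condition, and it does not assume that an equivalence carries cones to cones.

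Several ingredients come from earlier work. Constructing a piecewise linear homeomorphism by moving rays is a standard device, used for LCPs in~\cite[Lemma~18]{conf} and in~\cite{source}. Melikhov~\cite{melikhov} studies the analogous stability notion for simplexwise linear maps, also by subdivision. Our condition is a polyhedral form of the normal-crossings condition for smooth maps~\cite{gg}. The phenomenon behind the counterexample, that points in general position may span flats that are not in general position, is familiar from strong general position~\cite{perles} and from discriminantal arrangements~\cite{falk,athanasiadis}, where the generic intersections are also described. No result of these works is used in our proofs.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:equivalence} recalls LCP-equivalence. Section~\ref{sec:stability} presents the counterexample, the characterization and its consequences. The proofs are collected in the appendix.

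\section{Notation}\label{sec:notation}

The $j$-th column of a matrix $B$ is $B_{\cdot,j}$. We write $\lin B$ for the span of the columns of $B$, $\pos B$ for the set of their non-negative combinations, and $\interior X$ for the interior of $X\subseteq\RE^n$. The \emph{positive} and \emph{negative supports} of a vector are the index sets of its positive and negative entries. Subspaces $U_1,\dots,U_k$ are \emph{independent} if $\sum_i u_i=0$ with $u_i\in U_i$ forces every $u_i$ to vanish.

\section{Equivalence of LCPs}\label{sec:equivalence}

\subsection{Background on LCPs}

The problem $\lcp(M,q)$ asks for $w,z\ge0$ with $w-Mz=q$ and $w^\top z=0$. It is convenient to treat the columns of $I$ and $-M$ alike. Let $V=\{\pm1,\dots,\pm n\}$. A \emph{configuration} is a matrix $A=(a_v)_{v\in V}$ whose columns $a_v\in\RE^n$ are called \emph{generators}. We identify $M$ with the configuration
\[
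 a_j=I_{\cdot,j}\;,\qquad a_{-j}=-M_{\cdot,j}\;.
\]

A set $\sigma\subset V$ is \emph{complementary} if it contains no pair $\{j,-j\}$, and \emph{full} if moreover $|\sigma|=n$. For complementary $\sigma$, let $A_\sigma=(a_v)_{v\in\sigma}$ and
\[
 F_\sigma=\pos A_\sigma\;,\qquad
 F^\circ_\sigma=\{A_\sigma y\mid y_v>0\text{ for all }v\in\sigma\}\;,\qquad
 \sigma^\perp=(\lin A_\sigma)^\perp\;,
\]
with $F_\emptyset=F^\circ_\emptyset=\{0\}$. We write $F_\sigma(A)$ when $A$ needs to be specified. The sets $F_\beta$ with $\beta$ full are the \emph{complementary cones}. The configuration is \emph{non-degenerate} if $A_\beta$ is invertible for every full $\beta$.

The sets $F_\sigma$ with $|\sigma|=n-1$ are the \emph{facets}. Facets with different index sets are counted as distinct. Their union $\Ka$ is closed and nowhere dense, and it contains the boundary of every complementary cone. (If $A_\beta$ is singular, then $F_\beta\subseteq\Ka$ by Carath\'eodory's theorem.)

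The full sets are the vertices of an $n$-cube. Those containing $\sigma$ form a subcube $[\sigma]$ of dimension $n-|\sigma|$. In particular, the facets correspond to the edges of the cube.

\subsection{Equivalence and atoms}

Let $\Fi_A$ be the field of subsets of $\RE^n$ generated by the complementary cones of $A$.

\begin{defn}[{\cite[Definitions~5.4 and~6.1]{source}}]
Two matrices $M$ and $N$ are \emph{LCP-equivalent} if, for some homeomorphism $\varphi$ of $\RE^n$, the map $P\mapsto\varphi^{-1}(P)$ is a bijection from $\Fi_M$ to $\Fi_N$. A matrix is \emph{LCP-stable} if it is equivalent to all sufficiently close matrices.
\end{defn}

We use the same words for configurations. This is consistent, since a configuration close to $[I,-M]$ has the form $B[I,-N]$, with $B$ invertible and $N$ close to $M$.

The \emph{label} of a point $q$ is the set $\ell(q)$ of full $\beta$ with $q\in F_\beta$. The atoms of $\Fi_A$ are the non-empty level sets of $\ell$, and we identify each atom with its label. An atom is \emph{solid} if it has interior points. Since $\ell$ is locally constant outside $\Ka$, the solid atoms are the labels attained outside $\Ka$. Define
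\[
 \Lambda(q)=\{\text{atoms whose interior meets every neighborhood of } q\}\;.
\]
An equivalence carries atoms to atoms. It therefore preserves the number of solid atoms, the cardinalities $|\Lambda(q)|$, and the relation $\Lambda(q)=\Lambda(q')$.

\section{Stability of LCPs}\label{sec:stability}

\subsection{A counterexample}

In our notation, $M$ is \emph{weakly degenerate}~\cite[Definition~6.5]{source} if it is degenerate, or if some $a_{-k}=-M_{\cdot,k}$ lies on a facet $F_\sigma$ with $-k\notin\sigma$.

Call a configuration \emph{uniform} if any $n$ of its generators are linearly independent. Uniform configurations are dense, and a matrix is uniform precisely when none of its minors vanishes. Either form of weak degeneracy exhibits $n$ dependent generators, so a uniform matrix is not weakly degenerate.

\begin{prop}\label{prop:counter}
Let $n\ge3$ and read indices modulo $n$. Suppose that
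\begin{equation}\label{eq:cyclic}
 M_{i,i}=M_{i+1,i}=-1\quad\text{for all } i\;,
\end{equation}
and that all other entries of $M$ are greater than $-1$.
\begin{enumerate}[i)]
 \item If $M$ is non-degenerate, then $M$ is not LCP-stable.
 \item The other entries can be chosen so that no minor of $M$ vanishes.
\end{enumerate}
Consequently, \eqref{eq:claim} fails for every $n\ge3$.
\end{prop}

\begin{exmp}\label{ex:three}
Take
\[
 M=\begin{bmatrix}-1&3&-1\\-1&-1&3\\3&-1&-1\end{bmatrix}.
\]
Its minors of order two belong to $\{\pm4,\pm8\}$ and its determinant is $16$, so $M$ is not weakly degenerate. On the other hand,
\[
 (1,1,1)^\top=-M_{\cdot,1}+4I_{\cdot,3}=-M_{\cdot,2}+4I_{\cdot,1}=-M_{\cdot,3}+4I_{\cdot,2}\;.
\]
Thus three facets, lying in the planes $q_1=q_2$, $q_2=q_3$ and $q_3=q_1$, cross along one ray. On the unit sphere they are three concurrent arcs. Increasing $M_{2,1}$, $M_{3,2}$ and $M_{1,3}$ slightly opens the crossing into a triangle.
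\end{exmp}

\subsection{Characterization of stability}

Let $A$ be non-degenerate. The \emph{pattern} of $q$ is the family
\[
 S_A(q)=\{\sigma\text{ complementary}\mid q\in F^\circ_\sigma\}\;.
\]
For a matrix, it lists the supports of the solutions $(w,z)$ of $\lcp(M,q)$. If $q\in F_\beta$ with $\beta$ full, then $\beta$ contains exactly one member of $S_A(q)$, the support of $A_\beta^{-1}q$. Hence
\begin{equation}\label{eq:subcubes}
 \ell(q)\text{ is the disjoint union of the subcubes }[\sigma],\ \sigma\in S_A(q)\;.
\end{equation}
We call a family $S$ of complementary sets \emph{independent} if the subspaces $\sigma^\perp$, $\sigma\in S$, are independent.

\begin{defn}
A configuration is \emph{transversal} if it is non-degenerate and all its patterns are independent. The second requirement means that
\begin{equation}\label{eq:rank}
 \dim\bigcap_{i=1}^k\lin A_{\sigma_i}=n-\sum_{i=1}^k\bigl(n-|\sigma_i|\bigr)
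\end{equation}
whenever $\sigma_1,\dots,\sigma_k$ are distinct complementary sets with $\bigcap_i F^\circ_{\sigma_i}\neq\emptyset$.
\end{defn}

For the three facets of Example~\ref{ex:three}, the two sides of~\eqref{eq:rank} are $1$ and $0$.

Let $f_M(x)=[x]^+-M[-x]^+$, where $[x]^+$ is the entrywise positive part. This map sends the orthants linearly onto the complementary cones of $M$.

\begin{thm}\label{thm:main}
For every $n\ge1$ and $M\in\RE^{n\times n}$, the following are equivalent.
\begin{enumerate}[a)]
 \item $M$ is LCP-stable.
 \item $M$ is transversal.
 \item For every $N$ close enough to $M$ there are piecewise linear homeomorphisms $\varphi,\psi$ of $\RE^n$ such that $\varphi\circ f_M=f_N\circ\psi$ and $\psi$ maps each orthant onto itself.
\end{enumerate}
\end{thm}

In c), $\varphi$ maps each complementary cone of $M$ onto the corresponding cone of $N$. Requiring an equivalence to carry cones to cones therefore leads to the same stable matrices. The implication from b) to c) needs only the following observation.

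\begin{lem}\label{lem:persist}
Let $A$ be non-degenerate, let $S$ be an independent family, and let $q\in\bigcap_{\sigma\in S}F^\circ_\sigma(A)$. For $A'$ close to $A$, the family $S$ remains independent and there is $q'\in\bigcap_{\sigma\in S}F^\circ_\sigma(A')$, with $q'\to q$ as $A'\to A$. If $S=S_A(q)$, then also $S=S_{A'}(q')$.
\end{lem}

For necessity we count patterns. Let $A$ be non-degenerate. The \emph{stratum} of a pattern $S$ is the set of points having that pattern. By~\eqref{eq:subcubes} it equals
\begin{equation}\label{eq:stratum}
 \bigcap_{\sigma\in S}F^\circ_\sigma\ \setminus\ \bigcup\{F_\beta\mid\beta\text{ is full and contains no member of }S\}\;.
\end{equation}
It is thus an open subset of a subspace of codimension $\dim\sum_{\sigma\in S}\sigma^\perp$. Let $s_d(A)$ be the number of strata of codimension at most $d$.

Call $A$ \emph{simple} if it is non-degenerate and no two distinct facets have an $(n-1)$-dimensional intersection. Uniform configurations are simple. The next two lemmas show that, among simple configurations, the numbers $s_d$ are invariants and that a failure of transversality makes one of them jump.

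\begin{lem}\label{lem:visible}
Let $A$ be simple.
\begin{enumerate}[i)]
 \item $S_A(q)=S_A(q')$ if, and only if, $\Lambda(q)=\Lambda(q')$. Hence equivalent simple configurations have the same numbers $s_d$.
 \item No point $q$ has $|\Lambda(q)|=3$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:birth}
Let $A$ be simple but not transversal. There are an integer $d$ and uniform configurations $A'$, arbitrarily close to $A$, such that $s_d(A')>s_d(A)$ and $s_e(A')\ge s_e(A)$ for all $e<d$.
\end{lem}

It remains to exclude the other configurations.

\begin{lem}\label{lem:simple}
Every LCP-stable configuration is simple.
\end{lem}

\subsection{Explicit conditions for stability}

By Theorem~\ref{thm:main}, stability is decided by finitely many linear feasibility problems and rank computations. The theorem also identifies the valid part of~\eqref{eq:claim}.

\begin{cor}\label{cor:weak}
In every dimension, a weakly degenerate matrix is not LCP-stable. For $n\le2$, every other matrix is LCP-stable.
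\end{cor}

\begin{cor}\label{cor:dense}
The LCP-stable matrices form an open and dense subset of $\RE^{n\times n}$.
\end{cor}

\section{Conclusions}

Weak degeneracy detects every instability in the plane. From dimension three on, faces can also meet non-transversally away from the generators, and such coincidences need not make any minor vanish. Transversality accounts for all of them. The stability margin of~\cite[Section~6.3]{source} is positive for every uniform matrix, so it does not certify stability when $n\ge3$. Designing a margin based on~\eqref{eq:rank} is a natural next step.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
i) Let $C_i$ be the complementary cone generated by $-M_{\cdot,i}$ and the $I_{\cdot,j}$ with $j\ne i$. By~\eqref{eq:cyclic}, all its generators satisfy $q_{i+1}\ge q_i$, so its interior points satisfy $q_{i+1}>q_i$. As the indices are cyclic, $C_1,\dots,C_n$ have no common interior point.

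Let $N$ be obtained by adding $\varepsilon>0$ to every entry $M_{i+1,i}$. For each $i$,
\[
 (1,\dots,1)^\top=-N_{\cdot,i}+\sum_{j\ne i}(N_{j,i}+1)\,I_{\cdot,j}\;,
\]
and all the coefficients are positive. For small $\varepsilon$ the matrix $N$ is non-degenerate, so the corresponding $n$ cones of $N$ have a common interior point. Thus $N$ has a solid label that $M$ does not have.

Now pick a point outside $\Ka$ in each solid atom of $M$. In each basis $A_\beta$ with $\beta$ full, its coordinates are either all positive or include a negative one. These strict inequalities persist for small $\varepsilon$, so every solid label of $M$ is a solid label of $N$. Hence $N$ has more solid atoms than $M$, and the two are not equivalent.

ii) Call the entries not prescribed by~\eqref{eq:cyclic} free. It suffices to show that each minor is a non-zero polynomial in the free entries. In its permutation expansion, take a term with as many free entries as possible. The rows and columns not occupied by these entries form a square block. By maximality, this block has no free entry. Since $n\ge3$, no two columns have their prescribed entries in the same two rows, so the block has order at most one. The chosen monomial therefore arises from exactly one permutation, and its coefficient is $\pm1$.
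\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:persist}]
For each $\sigma\in S$ choose a full $\beta\supseteq\sigma$. The rows of $(A'_\beta)^{-1}$ indexed by $\beta\setminus\sigma$ form a basis of $\sigma^\perp$ that depends continuously on $A'$. Taken together, these rows are linearly independent at $A$, hence near $A$. The orthogonal projection $q'$ of $q$ onto their common kernel thus tends to $q$. The remaining conditions, including those in~\eqref{eq:stratum}, are strict inequalities on coordinates and so persist.
\end{proof}

We will use the following \emph{crossing rule}. A \emph{wall point} is a point $x$ lying on exactly one facet $F_\sigma$; necessarily $x\in F^\circ_\sigma$. Let $[\sigma]=\{\beta,\beta'\}$ and assume that $A_\beta$ and $A_{\beta'}$ are invertible. Near $x$, each of $F_\beta$ and $F_{\beta'}$ is a closed half-space bounded by $\lin A_\sigma$, and $x$ is on the boundary of no other complementary cone. So the labels on the two sides have symmetric difference $\{\beta,\beta'\}$, while $\ell(x)$ contains both $\beta$ and $\beta'$.

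Moreover, let $W$ be a connected open set inside which no two distinct facets meet in dimension $n-1$. Any two points of $W\setminus\Ka$ are joined in $W$ by a polygonal path that meets $\Ka$ only in finitely many wall points. Indeed, the other points of $\Ka\cap W$ lie in finitely many subspaces of codimension at least two.

\begin{proof}[Proof of Lemma~\ref{lem:visible}]
We first show that
\begin{equation}\label{eq:edge}
 \begin{gathered}
 \text{a facet $F_\sigma$ contains $q$ if, and only if,}\\
 \text{$[\sigma]$ is the symmetric difference of two members of $\Lambda(q)$.}
 \end{gathered}
\end{equation}
Take a ball $W$ about $q$ that meets only those cones and facets that contain $q$, and so small that the labels attained on $W\setminus\Ka$ are exactly the members of $\Lambda(q)$. If $q\in F_\sigma$, simplicity provides a wall point in $F_\sigma\cap W$, and the crossing rule gives the two labels.

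Conversely, the edge of each facet meeting $W$ lies in one of the subcubes $[\tau]$, $\tau\in S_A(q)$. By~\eqref{eq:subcubes} and the crossing rule, the parity of $|\ell(x)\cap[\tau]|$ is the same for all $x\in W\setminus\Ka$. Also, $\ell(x)\subseteq\ell(q)$. So if two such labels have symmetric difference $[\sigma]$, both ends of $[\sigma]$ lie in the same $[\tau]$. Then $\tau\subseteq\sigma$ and $q\in F_\sigma$. This proves~\eqref{eq:edge}.

i) By~\eqref{eq:edge}, $\Lambda(q)$ determines the edges whose facets contain $q$. The connected components of the graph formed by these edges are the subcubes of positive dimension in~\eqref{eq:subcubes}. The remaining members of $S_A(q)$ are the full $\beta$ with $q\in\interior F_\beta$, that is, those belonging to every label in $\Lambda(q)$. Thus $\Lambda(q)$ determines $S_A(q)$.

Conversely, for small $x$ we have $q+x\in F_\beta$ exactly when $\beta$ contains some $\tau\in S_A(q)$ and $x\in F_\beta+\lin A_\tau$. So $S_A(q)$ determines $\Lambda(q)$. An equivalence between simple configurations therefore carries strata homeomorphically onto strata, and the last assertion follows from the invariance of dimension.

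ii) Suppose that $|\Lambda(q)|=3$. By~\eqref{eq:edge}, at most three facets contain $q$. A square has four edges, so all the subcubes in~\eqref{eq:subcubes} have dimension at most one. Hence $q$ is in the relative interior of every facet containing it. By the crossing rule, the labels near $q$ then correspond bijectively to the regions cut out by the hyperplanes of these facets: for each facet, membership in one adjacent cone tells the side. Reflection through $q$ shows that the number of regions is one or even, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:birth}]
Let $c$ be the least codimension of a stratum whose pattern is dependent. Take $q$ in such a stratum and a minimal dependent subfamily $\sigma_1,\dots,\sigma_k$ of its pattern. Then $k\ge2$ and no $\sigma_i$ is full. Also $c\ge2$, since otherwise $F_{\sigma_1}$ and $F_{\sigma_2}$ would be facets in one hyperplane with a common relative interior point. We prove the lemma with $d=c-1$.

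Choose full sets $\beta_i\supset\sigma_i$, and let $J=\{(i,v)\mid v\in\beta_i\setminus\sigma_i\}$. For $p=(i,v)\in J$, let $h_p(A',x)$ be the $v$-th entry of $(A'_{\beta_i})^{-1}x$. For fixed $i$, the linear forms $h_{(i,v)}(A,\cdot)$ form a basis of $\sigma_i^\perp$. The map $h=(h_p)_{p\in J}$ vanishes at $(A,q)$.

\emph{The map $h$ is a submersion at $(A,q)$.} Write $q=Ay^i$, where $y^i\in\RE^V$ has support $\sigma_i$. After renumbering, there is $w\in\sigma_1\setminus\sigma_2$. Moving $q$ by $\xi$ and $a_w$ by $g$ changes $h_{(i,v)}$, to first order, by $h_{(i,v)}(A,\xi-y^i_wg)$. If these variations did not fill $\RE^J$, there would be $u_i\in\sigma_i^\perp$, not all zero, with
\[
 \sum_i u_i=0\qquad\text{and}\qquad\sum_i y^i_w\,u_i=0\;.
\]
The second relation omits $\sigma_2$, so by minimality all its terms vanish, and $u_1=0$. The first relation then omits $\sigma_1$, so all the $u_i$ vanish, a contradiction.

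\emph{A family that does not meet at $A$.} The forms $h_p(A,\cdot)$ are linearly dependent and span a space of dimension at most $c$. A non-trivial relation $\sum_p\lambda_ph_p(A,\cdot)=0$ with minimal support therefore has at most $c+1$ terms. As in Radon's theorem, we split it by signs. Changing the overall sign if needed, we may assume that $E=\{p\mid\lambda_p<0\}$ contains at most half of the terms. Then $|E|\le\lfloor(c+1)/2\rfloor\le d$, the forms indexed by $E$ are independent, and some $\lambda_p$ is positive.

Put $\tau_i=\beta_i\setminus\{v\mid(i,v)\in E\}$. The family $\{\tau_i\}$ is independent at $A$, hence near $A$. A point of $\bigcap_iF^\circ_{\tau_i}(A)$ would satisfy
\begin{equation}\label{eq:signs}
 h_p=0\quad(p\in E)\;,\qquad h_p>0\quad(p\in J\setminus E)\;,
\end{equation}
which the relation forbids. So no pattern of $A$ contains all the $\tau_i$.

\emph{The family meets nearby.} Since submersions are open, \eqref{eq:signs} holds at points $(A',x)$ arbitrarily close to $(A,q)$. The coordinates indexed by $\sigma_i$ stay positive, so $x\in\bigcap_iF^\circ_{\tau_i}(A')$. By Lemma~\ref{lem:persist}, we may perturb $A'$ to be uniform while keeping this intersection non-empty. The intersection is open in a subspace of codimension $|E|\le d$ and is covered by finitely many strata. So it meets a stratum of $A'$ of codimension at most $d$. The pattern of that stratum contains all the $\tau_i$, and hence does not occur for $A$.

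Finally, the patterns of $A$ of codimension at most $d$ are independent, by the choice of $c$. By Lemma~\ref{lem:persist}, they all occur for $A'$ with the same codimension. The inequalities follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simple}]
Let $U$ be an open set of mutually equivalent configurations. By Lemmas~\ref{lem:visible} and~\ref{lem:birth}, its simple members are transversal. Suppose that $A\in U$ is not simple.

\emph{Reduction to a single dependence.} There is $y\ne0$ with $Ay=0$ that has at most $n$ non-zero entries and whose positive and negative supports are complementary sets. This is clear if $A$ is degenerate. Otherwise, two facets in one hyperplane share a relative interior point, and we let $y$ be the difference of its two representations. While $y$ has more than $n$ non-zero entries, the relations among the corresponding generators form a space of dimension at least two. We move $y$ in that space, along a line missing the origin, until an entry first vanishes. This shrinks the support without reversing any sign.

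If $y$ has fewer than $n$ non-zero entries, then $y_j=y_{-j}=0$ for some $j$, and we make $y_j$ small and positive. Repeating, we obtain $y'$ arbitrarily close to $y$, with support $T$ of size $n$, whose positive and negative supports are still complementary sets. The subspace $\{A'\mid A'y'=0\}$ contains $A-Ay'y'^\top/\|y'\|^2$, so it meets $U$. On this subspace, no determinant of $n$ generators other than $\det A'_T$ vanishes identically: another index set omits some $v\in T$, and the generators other than $a_v$ can be chosen freely.

After renaming, we may thus assume that $A\in U$, that $Ay=0$ with $y$ of support $T$, and that $T$ indexes the only dependent set of $n$ generators. Any $n-1$ generators are then independent. Two distinct facets $F_\sigma,F_{\sigma'}$ span the same hyperplane only if $\sigma,\sigma'\subset T$. Let $r$ be the number of pairs $\{j,-j\}$ in $T$. On each such pair, $y$ has opposite signs.

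\emph{Case $r\ge2$.} No complementary subset of $T$ has $n-1$ elements, so $A$ is simple. Let $\tau$ and $\tau'$ be the positive and negative supports of $y$. Then $F^\circ_\tau$ meets $F^\circ_{\tau'}$, and both lie in the hyperplane $\lin A_T$. So $A$ is not transversal, a contradiction.

\emph{Case $r=1$.} Here $A$ is non-degenerate. Write $T=\rho\cup\{j,-j\}$, and let $\{i,-i\}$ be the pair disjoint from $T$. Suppose that $F_\sigma$ is a facet and $v\in\rho\setminus\sigma$. Then $\sigma\cup\{v\}\ne T$, so $a_v\notin\lin A_\sigma$. Hence some $q\in F^\circ_\rho$ lies only on the four facets obtained by adding $i$, $-i$, $j$ or $-j$ to $\rho$.

Near $q$, these facets are half-hyperplanes bounded by $\lin A_\rho$. The last two coincide because $y_jy_{-j}<0$, and there is no other coincidence. They cut a small ball about $q$ into three sectors. Any two sectors lie on opposite sides of a facet, so they have different labels. Thus $|\Lambda(q)|=3$. This contradicts Lemma~\ref{lem:visible}~ii), since $A$ is equivalent to a uniform member of $U$.

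\emph{Case $r=0$.} Now $F_T$ is the only degenerate complementary cone. Call a pair of distinct atoms a \emph{fold} if some connected open set $W$ lies in their union and meets both interiors. The number of folds is an invariant. By the crossing rule, a wall point whose two cones are solid and lie on the same side yields a fold.

Consider a fold of $A$, with its set $W$. Solid labels omit $T$, so $W$ misses $F_T$, and the facets meeting $W$ span distinct hyperplanes. A path in $W$ between the two interiors therefore passes from one atom to the other at a wall point $x$. Let $F_\sigma$ be its facet and $[\sigma]=\{\beta,\beta'\}$; neither $\beta$ nor $\beta'$ is $T$. As $x$ belongs to one of the two atoms, their labels are of the form $P$ and $P\cup\{\beta,\beta'\}$. So $F_\beta$ and $F_{\beta'}$ lie on the same side of $F_\sigma$.

For uniform $A'$ close to $A$, the point of $F_\sigma(A')$ with the same coefficients as $x$ is again a wall point. Its two cones still lie on the same side, and its membership in the cones other than $F_T$ is unchanged. So every fold of $A$ is obtained from a fold of $A'$ by deleting $T$ from the labels.

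We now choose $A'$ to have a further fold. Write $T=\tau\cup\{v\}$ and $T'=\tau\cup\{-v\}$. The hyperplane $\lin A_\tau$ contains $a_v$ but not $a_{-v}$. Move $a_v$ slightly to the side of $a_{-v}$, and then perturb to a uniform $A'\in U$. A wall point of $F_\tau(A')$ gives a fold whose labels differ by $\{T,T'\}$. After deleting $T$ they differ in one element, whereas the labels of a fold of $A$ differ in two. Hence $A'$ has more folds than $A$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:simple}, \ref{lem:visible} and~\ref{lem:birth} show that a) implies b). Also c) implies a), because $\varphi$ carries the complementary cones of $M$ onto those of $N$.

Assume b), and let $A$ and $A'$ be the configurations of $M$ and of a nearby $N$. Cut $\RE^n$ by the hyperplanes spanned by the facets of $A$, and subdivide the resulting pointed cones barycentrically. This gives a triangulation $\Sigma$ of $\RE^n$ by simplicial cones, independent of $N$, in which every $F_\sigma(A)$ is a union of cones. Choose a vector $q\ne0$ on each ray of $\Sigma$. Lemma~\ref{lem:persist} provides a nearby $q'$ with $S_{A'}(q')=S_A(q)$. Set $\varphi(q)=q'$ and extend $\varphi$ linearly over each cone of $\Sigma$.

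As $N\to M$, the finitely many linear pieces of $\varphi$ tend to the identity. For $N$ close to $M$, the map $\varphi-\mathrm{id}$ is thus a contraction, and $\varphi$ is a homeomorphism. If one of the chosen vectors $q$ lies in $F_\sigma(A)$, then $q'$ lies in $F_\sigma(A')$. By convexity,
\begin{equation}\label{eq:into}
 \varphi(F_\sigma(A))\subseteq F_\sigma(A')\quad\text{for every complementary }\sigma\;.
\end{equation}
In particular, $\varphi$ maps each complementary cone $C$ into its counterpart $C'$, and the boundary of $C$ into that of $C'$. So $\varphi(\interior C)=\varphi(C)\cap\interior C'$ is non-empty, open and closed in the connected set $\interior C'$. Hence $\varphi(C)=C'$, which already gives a).

On each orthant $O$, define $\psi=(f_N|_O)^{-1}\circ\varphi\circ f_M$, which maps $O$ onto itself. By~\eqref{eq:into}, these definitions agree on common faces. The map $\psi$ is linear on finitely many cones that do not depend on $N$, and its linear pieces tend to the identity. As before, it is a homeomorphism, and c) follows.
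\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
A degenerate matrix is not transversal. If $M$ is non-degenerate and $a_{-k}$ lies on a facet $F_\sigma$ with $-k\notin\sigma$, then the pattern of $a_{-k}$ contains both $\{-k\}$ and some $\tau\subseteq\sigma$. The subspaces $\{-k\}^\perp$ and $\tau^\perp$ share the line $\sigma^\perp$, so again $M$ is not transversal.

Conversely, let $n\le2$ and let $M$ be non-degenerate but not transversal. The pattern of the origin is $\{\emptyset\}$, so a dependent pattern belongs to some $q\ne0$ and contains two sets that are neither empty nor full. Hence $n=2$ and two generators lie on the same ray. By non-degeneracy they are $a_k$ and $a_{-k}$ for some $k$, so $M$ is weakly degenerate. Theorem~\ref{thm:main} gives both assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
Openness follows from the definition. Given a non-empty open set of matrices $N$, the configurations $B[I,-N]$ with $B$ invertible form an open set. The numbers $s_d$ are bounded in terms of $n$, so among the uniform members of this set there is one that maximizes $(s_0,\dots,s_n)$ lexicographically. It is transversal by Lemma~\ref{lem:birth}. The corresponding $N$ is then transversal, and hence stable.
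\end{proof}

\end{document}
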